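# THE NUMBER OF MULTIPLICATIVE CONSTRAINTS IN DISCOUNTED FORMULATIONS OF HAMILTONIAN CYCLES

Claude

*Autonomous unpublished manuscript*

### Abstract

Feinberg (2000) described Hamiltonian cycles by the linear constraints of a discounted Markov Decision Process together with multiplicative constraints, each stating that a product is zero. For the complete directed graph with $N$ vertices, his programs have at least of order $N^3$ multiplicative constraints. We study how many are necessary. We allow additional variables and products of any two affine functions, and we require one system of constraints to give the optimal discounted value of a tour for all rewards. Let the permitted number of linear inequalities be between $N^3$ and $2^{N^{o(1)}}$. For two or more discount factors, we prove that the minimum number of multiplicative constraints is $(1/2+o(1))N\log_2N$. For one discount factor, it lies between $(1/3-o(1))N\log_2N$ and $(1/2+o(1))N\log_2N$. The same bounds hold for binary variables. We also find the sharp asymptotics for the time-dependent traveling salesman and axial three-index assignment polytopes.

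AMS subject classification. Primary: 90C40. Secondary: 90C11, 90C27, 05C38.

Key words. Markov decision process, weighted discounted problem, Hamiltonian cycle, extended formulation, three-dimensional matching.

**1. Introduction.** A directed graph defines a Markov Decision Process (MDP) whose actions are the arcs. Filar and Krass (1994) used this correspondence to study Hamiltonian Cycles (HCs) with average reward criteria. Feinberg (2000) showed that one discounted equality constraint singles out the HCs among deterministic policies. He obtained Mathematical Programs (MPs), with one or several discount factors, whose feasible points are the occupation vectors of HCs.

These MPs enforce determinism by multiplicative constraints or, equivalently, by equations with absolute values. For the complete graph with $N$ vertices, the program with one discount factor has $N(N-1)(N-2)/2$ such constraints. Each of them is a *disjunction*: it requires one of two affine functions to vanish. A binary variable is also a disjunction. An MP with $q$ disjunctions splits into $2^q$ Linear Programs (LPs), so it is natural to ask how small $q$ can be.

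To name an HC takes about $N\log_2N$ bits. This does not answer the question, because a single LP can optimize over many HCs. We consider all MPs whose constraints do not depend on the rewards and whose optimal values are correct for all rewards. We prove the following statements, in which $0<\epsilon<1/3$ and $N$ is large:

(i) for any number of discount factors, $N^3$ linear inequalities and $\lfloor (N-1)/2\rfloor\lceil\log_2N\rceil$ disjunctions are sufficient;

(ii) for two or more distinct discount factors, an MP with at most $2^{N^{\epsilon/3}}$ linear inequalities needs at least $(1/2-\epsilon)N\log_2N$ disjunctions;

(iii) for one discount factor, such an MP needs at least $(1/3-\epsilon)N\log_2N$ disjunctions.

Statement (i) combines known devices: one fixes every second vertex of the tour and places the other vertices by an assignment problem. The main result is (ii), which shows that this construction is asymptotically optimal, including its constant.

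The closest earlier results concern the undiscounted Traveling Salesman Problem (TSP). Hildebrand, Weismantel and Zenklusen (2017) proved that formulations of polynomial size need $\Omega(\sqrt{N/\log N})$ integer variables. Cevallos, Weltge and Zenklusen (2018) improved this to $\Omega(N/\log N)$, for all subexponential sizes, and gave a formulation with $O(N\log N)$ integer variables. For binary variables, the bound $\Omega(N)$ follows from Rothvoss (2017) and the description of a union of polyhedra by Balas (1979). These proofs turn the whole MP into one LP and show that this LP must be large. Such an argument cannot give more than $O(N)$, with or without discounting, because the recursion of Held and Karp (1962) yields an LP with $O(N^22^N)$ inequalities.

We estimate instead how many tours one small LP can contain. This is related to the question of Deineko and Woeginger (2000) on the largest TSP neighborhoods that can be searched in polynomial time. Gutin and Yeo (2003) showed that such neighborhoods have fewer than $(N-k)!$ tours for each fixed $k$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. For LPs and at least two discount factors, we obtain the sharp bound $N^{(1/2+o(1))N}$ without complexity assumptions.

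Our proofs use discounting to recover the epoch at which an arc is traversed. They do not cover the undiscounted TSP polytope or unbounded integer variables.

Section 2 defines the formulations and proves (i). Section 3 shows that every large family of three-dimensional matchings contains a hard subproblem. Section 4 finds such matchings on faces of the polytope of discounted tours. Section 5 derives (ii), (iii), and their extensions.

**2. Discounted Tours and Their Formulations.** Consider the MDP with states $I=\{1,\dots,N\}$ and initial state 1, in which action $j\ne i$ moves the process from $i$ to $j$. Let $\beta_1,\dots,\beta_K\in\,]0;1[$ be distinct discount factors. Their number and values may depend on $N$.

A *tour* is a sequence $\tau=(i_0,\dots,i_N)$ with $i_0=i_N=1$ that visits every other state once. The deterministic policy that follows $\tau$ has the occupation vector $x(\tau)$ with coordinates

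$$x^{(k)}_{i,j}(\tau)=\begin{cases}\beta_k^t/(1-\beta_k^N),&\text{if }(i,j)=(i_t,i_{t+1}),\ 0\le t<N;\\0,&\text{if }\tau\text{ does not use }(i,j).\end{cases}\tag{2.1}$$

For reward functions $r_1,\dots,r_K$, its weighted discounted reward is $\sum_{k,i,j}r_k(i,j)x^{(k)}_{i,j}(\tau)$. Let $P$ be the convex hull of the $(N-1)!$ vectors $x(\tau)$. The tours that avoid a given set of arcs span a face of $P$. In particular, each $x(\tau)$ is a vertex of $P$.

A *formulation* of size $L$ with $q$ disjunctions is a system in $x$ and in any number of additional real variables. It consists of linear equations, at most $L$ linear inequalities, and the constraints

$$f_j\,g_j=0,\qquad j=1,\dots,q,\tag{2.2}$$

where $f_j$ and $g_j$ are affine functions. The condition $b\in\{0,1\}$ has this form. The condition $|f|=g$ is equivalent to $g\ge0$ and $(g-f)(g+f)=0$.

A formulation is *exact* for $P$ if the convex hull of its feasible vectors $x$ is $P$. Equivalently, for all rewards its optimal value is the reward of the best tour. The programs with multiplicative or absolute value constraints in Section 5 of Feinberg (2000) are exact.

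A polytope has an *LP description of size $L$* if it is an affine image of a set defined by linear equations and at most $L$ linear inequalities. This property is preserved by affine maps and by intersections with affine subspaces.

The next theorem uses the variables of Picard and Queyranne (1978), logarithmic encoding as in Vielma and Nemhauser (2011), and the assignment neighborhood of Sarvanov and Doroshko; see Deineko and Woeginger (2000).

**Theorem 2.1.** *The polytope $P$ has an exact formulation of size $N^3$ with $\lfloor (N-1)/2\rfloor\lceil\log_2N\rceil$ disjunctions, all of which may be taken to be binary variables.*

**Proof.** Introduce variables $z_{i,j,t}\ge0$ for $i\ne j$ and $0\le t<N$, and variables $y_{i,t}$ for $0\le t\le N$. Impose

$$\sum_jz_{i,j,t}=y_{i,t},\quad \sum_iz_{i,j,t}=y_{j,t+1},\quad \sum_{t=0}^{N-1}y_{i,t}=1,\quad y_{i,0}=y_{i,N}=\mathbf 1\{i=1\},$$

$$x^{(k)}_{i,j}=(1-\beta_k^N)^{-1}\sum_{t=0}^{N-1}\beta_k^tz_{i,j,t}.\tag{2.3}$$

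The matrix $(y_{i,t})_{t<N}$ is then doubly stochastic. Label the states by distinct binary words of length $\lceil\log_2N\rceil$. For each even $t$ with $2\le t<N$ and each digit, require the sum of $y_{i,t}$ over the states with 1 in that digit to be 0 or 1.

Every tour gives a feasible point. Conversely, at a feasible point all even columns of $y$ are unit vectors. Hence $z_{i,j,t}=y_{i,t}y_{j,t+1}$, and this expression is affine in $y$ once the even columns are fixed. By Birkhoff's theorem, $(y_{i,t})_{t<N}$ is a convex combination of permutation matrices, and they share these columns. Therefore $x\in P$. ■

**3. Large Families of Three-Dimensional Matchings.** Let $U,V,W$ be disjoint sets of size $n$. We call them *classes* and call their elements *points*. A *triple* consists of one point from each class. A *matching* is a set of $n$ disjoint triples, so there are $(n!)^2$ matchings.

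For a set $H$ of triples, $d_H(a)$ and $d_H(a,b)$ count the triples of $H$ that contain the indicated points. For a family $S$ of matchings, let $S[H]=\{M\in S:M\subseteq H\}$. In this section $n$ is large, and $A\lesssim B$ means that $A\le C(\ln n)^CB$ for an absolute constant $C$.

The first lemma finds a set of triples in which a few earlier choices exclude few later ones. It is in the spirit of the container method of Balogh, Morris and Samotij (2015) and Saxton and Thomason (2015).

**Lemma 3.1.** *Let $S$ be a nonempty family of matchings and let $m$ be a positive integer. There are a set $H$ of triples and a nonempty family $S'\subseteq S[H]$ with the following properties, where $D=|H|/n$:*

*(i) $D\ge|S|^{1/n}/3$;*

*(ii) $d_H(a)\lesssim D$ for every point $a$;*

*(iii) call a set of triples extendable if it is contained in a member of $S'$. If $A$ is extendable and $|A|<m$, then the number of $h\in H$ for which $A\cup\{h\}$ is not extendable is $\lesssim mD$.*

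**Proof.** Put $\kappa=n/(3\ln n)$ and choose a nonempty $H$ that maximizes $|S[H]|/|H|^\kappa$. Comparison with the set of all triples gives
$$|S[H]|\ge|S|n^{-3\kappa}=|S|e^{-n}.$$
Also $|S[H]|\le\prod_{u\in U}d_H(u)\le D^n$. This proves (i).

Suppose that $H_1\subseteq H$ and $|S[H_1]|\ge n^{-r}|S[H]|$. Maximality gives $(|H_1|/|H|)^\kappa\ge n^{-r}$, and therefore

$$|H\setminus H_1|\le|H|\,r\ln n/\kappa=3rD\ln^2n.\tag{3.1}$$

For each point $a$, some triple through $a$ belongs to at least $n^{-2}|S[H]|$ members of $S[H]$. Remove the other triples through $a$ and apply (3.1) with $r=2$. Since $D\ge1$, we get (ii).

To construct $S'$, start with $S[H]$. Whenever a set $A$ of fewer than $m$ triples lies in at least one, but fewer than $n^{-3m}|S[H]|$, of the remaining matchings, delete those matchings. Each $A$ is used at most once, and there are fewer than $n^{3m}$ such sets. So a nonempty family $S'$ remains. For $A$ as in (iii), let $H_1$ be the union of the members of $S'$ that contain $A$. Then (3.1) with $r=3m$ proves (iii). ■

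Given a set $H'$ of triples and a class $X$, we define a bipartite multigraph $\Gamma$ on the points covered by $H'$. Each triple contributes two edges, which join its point in $X$ to its other two points. We call $X$ and the union of the other two classes the two *sides*.

There are $2|H'|$ edges. The degree $\deg(a)$ equals $2d_{H'}(a)$ for $a\in X$ and $d_{H'}(a)$ otherwise. Thus a step of the simple random walk from $a$ uses a uniformly distributed triple through $a$. Let $p^\ell(a,b)$ be the $\ell$-step transition probability of this walk.

The next lemma extracts an expander by maximizing a density, following Komlós and Szemerédi (1996) and Tomon (2024).

**Lemma 3.2.** *Let $H$ and $D$ be as in Lemma 3.1. There are a class $X$ and a nonempty set $H'\subseteq H$ such that:*

*(i) $d_{H'}(a)\gtrsim D$ for every point $a$ of $\Gamma$;*

*(ii) $p^1(a,b)\lesssim D^{-1/2}$ for all points $a,b$ of $\Gamma$;*

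*(iii) for some positive integer $\ell_0\lesssim1$,*
$$1-n^{-2}\le p^\ell(a,b)\,\frac{2|H'|}{\deg(b)}\le1+n^{-2}\tag{3.2}$$
*whenever $\ell\ge\ell_0$ and $\ell$ is even for $a,b$ on the same side, odd for $a,b$ on different sides.*

**Proof.** Let $\theta=(6\max_ad_H(a))^{1/2}\lesssim D^{1/2}$. Call a pair of points *heavy* if $d_H(a,b)>\theta$. A point $a$ forms heavy pairs with at most $d_H(a)/\theta$ points of each other class. Hence at most $d_H(a)^2/\theta^2\le d_H(a)/6$ triples contain two heavy pairs through $a$.

Summing over $a$, we see that at least half of the triples of $H$ contain at most one heavy pair. Each of these triples has a point that lies in none of its heavy pairs. So there are a class $X$ and a set $H_0\subseteq H$ with $|H_0|\ge Dn/6$ such that no triple of $H_0$ contains a heavy pair meeting $X$.

For a set $B$ of points, let $\mu(B)$ count the triples of $H_0$ inside $B$. Put $\alpha=1/\ln(3n)$, and choose a nonempty $B$ that maximizes $\mu(B)/|B|^{1+\alpha}$. The maximum $\rho$ is at least $D/(18e)$. Let $H'$ consist of the triples of $H_0$ inside $B$.

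If $A\subset B$ and $1\le|A|\le|B|/2$, then the number of triples of $H'$ that meet both $A$ and $B\setminus A$ is at least

$$\rho\left(|B|^{1+\alpha}-|A|^{1+\alpha}-|B\setminus A|^{1+\alpha}\right)\ge\rho|A|(2^\alpha-1)\gtrsim D|A|.\tag{3.3}$$

Taking $|A|=1$ proves (i). At most $\theta$ edges of $\Gamma$ join two given points, so (ii) follows.

Each triple counted in (3.3) contributes an edge between $A$ and $B\setminus A$. All degrees are $\lesssim D$. Hence the conductance $\Phi$ of $\Gamma$, that is, the least ratio of the size of a cut to the smaller of the degree sums of its two parts, satisfies $\Phi\gtrsim1$. By Cheeger's inequality, the second largest eigenvalue $\lambda$ of the walk is at most $1-\Phi^2/2$; see Sinclair and Jerrum (1989).

The spectrum is symmetric because $\Gamma$ is bipartite. For $\ell$ of the stated parity, the spectral expansion therefore gives
$$\left|p^\ell(a,b)-\frac{\deg(b)}{2|H'|}\right|\le\lambda^\ell\sqrt{\deg(b)/\deg(a)}.$$
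The relative error is at most $2n^3\lambda^\ell$, which proves (iii). ■

A *link* is a pair of triples that have exactly one common point, this point being in $V\cup W$. Suppose that a vector $x(M)$ is assigned to each matching $M$, and let $R$ be the convex hull of these vectors. We call this representation *admissible* if every link $\{h,h'\}$ satisfies two conditions:

(a) there is a face of $R$ that contains $x(M)$ if and only if $h\in M$ or $h'\in M$;

(b) there is an affine function whose value at $x(M)$ is 1 if $h\in M$ and 0 if $h'\in M$.

The correlation polytope $\mathrm{COR}_s$ is the convex hull of the matrices $\omega\omega^T$ with $\omega\in\{0,1\}^s$.

**Theorem 3.3.** *Let $0<\gamma<1$, let $n\ge n_0(\gamma)$, and put $s=\lceil n^{\gamma/5}\rceil$. Consider an admissible representation and a convex set $Q\subseteq R$ that contains $x(M)$ for at least $n^{(1+\gamma)n}$ matchings $M$. Then $R$ has a face $F$ such that $\mathrm{COR}_s$ is an affine image of $Q\cap F$.*

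The proof represents Boolean variables by random triples and connects them by random walks, as in the routing method of Broder, Frieze and Upfal (1994). It ends with a shattering argument. Papadimitriou, Schapira and Singer (2008) used shattering in a similar way to find hard problems inside large sets of solutions.

**Proof.** Apply Lemma 3.1 to $S=\{M:x(M)\in Q\}$ with $m=\lceil n^{0.45\gamma}\rceil$, and then apply Lemma 3.2. We have $D\ge n^{1+\gamma}/3$. We write $d$ for $d_{H'}$.

*Step 1. A Boolean system.* We use the graph $G$ of Fiorini et al. (2015). Its vertices are the pairs $(J,\eta)$, where $J\subseteq\{1,\dots,2s\}$ has one or two elements and $\eta\in\{0,1\}^J$. Two vertices $(J,\eta)$ and $(J',\eta')$ with $J\subseteq J'$ are adjacent if $\eta'|_J\ne\eta$. This graph has $O(s^2)$ edges, and all its degrees are at least 2.

A stable set of $G$ has at most one vertex for each $J$. The stable sets that have one for every $J$ are precisely the sets
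$$\sigma(\omega)=\{(J,\omega|_J):|J|\in\{1,2\}\},\qquad\omega\in\{0,1\}^{2s}.$$

As in Tovey (1984), introduce a 0-1 variable $\zeta_{v,f}$ for each vertex $v$ of $G$ and each edge $f$ at $v$. Order the edges at $v$ cyclically, and let $f^+$ follow $f$. Consider the constraints

$$\zeta_{v,f}+(1-\zeta_{v,f^+})\le1,\qquad\qquad\zeta_{v,f}+\zeta_{v',f}\le1\quad\text{for }f=\{v,v'\}.\tag{3.4}$$

The first group makes all variables at $v$ equal. Thus the solutions of (3.4) correspond to the stable sets of $G$. Each constraint involves two different variables. Each variable occurs twice as $\zeta$ and once as $1-\zeta$.

*Step 2. A random configuration.* For each variable, choose a triple of $H'$ uniformly and independently, and call it a *hub*. The three points of a hub are its *ports*. Assign the port in $X$ to the occurrence $1-\zeta$. Assign the other two ports, in a fixed order of the classes, to the two occurrences of $\zeta$.

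Each constraint in (3.4) now has two ports. Take $\ell\in\{\ell_0+2,\ell_0+3\}$ even if they are on the same side, and odd otherwise. Join the ports by a random walk $a_0,\dots,a_\ell$ in $\Gamma$, conditioned on its endpoints. Given the hubs, these walks are independent.

Let $h_j$ be the triple used in step $j$ of such a walk, and let $h_0$ and $h_{\ell+1}$ be its two hubs. We call the sequence
$$h_0,\ a_0,\ h_1,\ a_1,\ \dots,\ h_\ell,\ a_\ell,\ h_{\ell+1}$$
a *wire*. The triples $h_j$ and $h_{j+1}$ both contain $a_j$. The configuration is *regular* if they have no other common point, for every $j$ and every wire.

The total number of hubs and steps is $\lesssim s^2\lesssim n^{0.4\gamma}$. So it is less than $m$.

*Step 3. The face of a regular configuration.* Call the side that contains $U$ *slack* and the other side *tight*. Slack and tight points alternate along a wire. If $a_j$ is tight, then $\{h_j,h_{j+1}\}$ is a link. Let $F_0$ be the intersection of the faces given by (a) for all these links.

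For a matching $M$, define the *value* of a port of a hub $h$ to be $\mathbf 1\{h\in M\}$ if the port is slack, and $\mathbf 1\{h\notin M\}$ if it is tight. The two ports outside $X$ have the same value, which we assign to the variable $\zeta$ of this hub. The port in $X$ then has the value $1-\zeta$.

We claim that these values satisfy (3.4) whenever $x(M)\in F_0$. Put $z_j=\mathbf 1\{h_j\in M\}$ along a wire. Then

$$z_j+z_{j+1}\le1,\quad j=0,\dots,\ell,\qquad\text{with equality when }a_j\text{ is tight}.\tag{3.5}$$

Suppose that the first port has value 1. Then either $a_0$ is slack and $z_0=1$, or $a_0$ is tight and $z_0=0$. By induction, (3.5) gives $(z_j,z_{j+1})=(1,0)$ at every slack $a_j$ and $(z_j,z_{j+1})=(0,1)$ at every tight $a_j$. At $j=\ell$ this says that the last port has value 0. The claim follows.

Every hub has a tight port and so belongs to one of the links. By (b), its indicator is an affine function on $F_0$. Therefore there is an affine map $\psi$ that sends every $x(M)\in F_0$ to the incidence vector of the stable set defined by the port values.

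*Step 4. The triples that realize a stable set.* Fix $\omega\in\{0,1\}^{2s}$. The solution of (3.4) corresponding to $\sigma(\omega)$ prescribes the values of all ports. Hence it prescribes $z_0$ and $z_{\ell+1}$ on each wire.

These numbers extend to a 0-1 solution of (3.5). If one port has value 1, let $z$ alternate along the whole wire. If both have value 0, let $z$ alternate from each end toward the first slack point $a_j$, where we get $z_j=z_{j+1}=0$.

Call the positions with $z_j=1$ *selected*. They depend on $\omega$ but not on the random choices, and no two of them are consecutive. Let $A(\omega)$ be the random set of triples in the selected positions.

Suppose that the configuration is regular and $A(\omega)\subseteq M$. Each of the links contains a selected triple, so $x(M)\in F_0$. An unselected hub forms a link with a selected triple, so it is not in $M$. Thus $\psi(x(M))$ is the incidence vector of $\sigma(\omega)$.

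*Step 5. Two comparisons of distributions.* A given value of one wire, including its hubs, has probability
$$\frac1{|H'|^2\,p^\ell(a_0,a_\ell)}\prod_{j=0}^{\ell-1}\frac1{\deg(a_j)}.$$
By (3.2), $p^\ell(a_0,a_\ell)\ge d(a_\ell)/(4|H'|)$. So the distribution of a wire is at most 4 times that of a *free wire*. In a free wire, $h_0$ is uniform, the walk is not conditioned, and $h_{\ell+1}$ is uniform among the triples through $a_\ell$.

In a free wire, given the past, $h_{j+1}$ is uniform among the triples through $a_j$. At most $2n$ of these share a second point with $h_j$. Consequently,

$$\Pr\{\text{the configuration is not regular}\}\lesssim mn/D.\tag{3.6}$$

A *star* consists of a hub and the three triples next to it on its wires. Given the hubs, prescribed first and last edges of a wire have probability
$$\frac{p^{\ell-2}(a_1,a_{\ell-1})}{\deg(a_0)\deg(a_{\ell-1})\,p^\ell(a_0,a_\ell)}\le\frac{1+n^{-2}}{1-n^{-2}}\cdot\frac1{\deg(a_0)\deg(a_\ell)}.$$
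There are fewer than $n$ wires. So the joint distribution of all stars is at most twice the following *product distribution*. The hubs are independent and uniform, and, given the hubs, the adjacent triples are independent and uniform through their ports.

*Step 6. The set $A(\omega)$ is usually extendable.* List the selected positions in a fixed order, with those that belong to stars first. If $A(\omega)$ is not extendable, there is a first position at which the set of listed triples ceases to be extendable.

Let $h$ be the triple in a given position, and let $\mathcal F$ be any information that determines all earlier listed triples. By Lemma 3.1(iii), the probability of the first failure at this position is

$$\lesssim mD\cdot E\max_{g\in H'}\Pr\{h=g\mid\mathcal F\}.\tag{3.7}$$

We show that the expectation is $\lesssim n/D^2$ for a suitable $\mathcal F$. For a position in a star, the failure event depends only on the stars. At the cost of a factor 2, we may then use the product distribution. There are three cases.

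First, let $h$ be a hub. The other triples in its star are not selected. Given all other stars, $h$ is uniform on $H'$. Any point $a$ of $\Gamma$ shares triples with at least $d(a)/n$ points of another class, and each of these lies in $\gtrsim D$ triples. Hence $1/|H'|\lesssim n/D^2$.

Second, let $h$ be next to a hub $\{a,b,c\}$ at its port $c$. This hub is not selected. Condition on the other stars, on $a$ and $b$, and on the two triples adjacent at $a$ and $b$. Then $c$ is uniform among $d(a,b)$ points, and $h$ is uniform through $c$. So every value of $h$ has conditional probability $\lesssim1/(d(a,b)D)$. Let the class of $a$ contain $n'$ points of $\Gamma$. Then $|H'|\gtrsim n'D$, and there are at most $n'n$ possible pairs $(a,b)$. Therefore
$$E\,\frac1{d(a,b)}\le\frac{n'n}{|H'|}\lesssim\frac nD.$$

Third, let $h=h_j$ with $2\le j\le\ell-1$. Here we use the actual distribution. Condition on everything except $h_{j-1},a_{j-1},h_j,a_j,h_{j+1}$. Since positions $j-1$ and $j+1$ are not selected, this determines all other selected triples. What remains is a three-step walk from $a_{j-2}$ conditioned to end at $a_{j+1}$. A given triple provides at most two possible middle steps. By Lemma 3.2(i, ii),
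$$\Pr\{h_j=g\mid\mathcal F\}\lesssim\frac{D^{-1/2}\cdot D^{-1}\cdot D^{-1/2}}{p^3(a_{j-2},a_{j+1})}.$$
In a free wire, the conditional expectation of $1/p^3(a_{j-2},a_{j+1})$ given $a_{j-2}$ is the number of points reachable in three steps. This number is at most $3n$. By Step 5, the actual expectation is at most $12n$.

In all three cases, (3.7) is $\lesssim mn/D$. Sum over the selected positions and add (3.6). The probability that the configuration is not regular or that $A(\omega)$ is not extendable is

$$\lesssim m^2n/D\lesssim n^{-0.1\gamma}.\tag{3.8}$$

*Step 7. Conclusion.* For large $n$, this probability is less than $1/2$ for every $\omega$. By averaging, there is a regular configuration for which the set
$$\Omega=\{\omega:A(\omega)\text{ is extendable}\}$$
has at least $2^{2s-1}$ elements. Fix this configuration.

By the lemma of Sauer (1972), a subset of $\{0,1\}^{2s}$ with more than $\sum_{j<s}\binom{2s}j$ elements takes all $2^s$ values on some set $Z$ of $s$ coordinates. This sum is less than $2^{2s-1}$, so the lemma applies to $\Omega$.

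On $F_0$, the sum of the coordinates of $\psi$ is at most the number of sets $J$. Let $F$ be the face of $F_0$ on which equality holds. Each $x(M)\in F$ is mapped to some $\sigma(\omega)$. By Step 4, every $\omega\in\Omega$ arises from a point of $Q\cap F$.

The products $\omega_i\omega_j$ with $i,j\in Z$ are coordinates of the incidence vector of $\sigma(\omega)$. Keep only these coordinates. The image of $Q\cap F$ then lies in $\mathrm{COR}_s$, contains all its vertices, and is convex. Hence it equals $\mathrm{COR}_s$. ■

**4. Matchings and HCs.** Put $\nu=2$ if $K\ge2$, and $\nu=3$ if $K=1$. Let $n=\lfloor(N-1)/\nu\rfloor$. For $u=1,\dots,n$, *slot* $u$ consists of the epochs $t_u=\nu(u-1)+1$ and $t_u+1$. Let $U$ be the set of slots.

For a tour, let $V=\{i_{t_u}:u\in U\}$ and $W=\{i_{t_u+1}:u\in U\}$. Two tours belong to the same *group* if they have the same sets $V$ and $W$ and the same state at every epoch outside the slots. The map
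$$\tau\mapsto M=\{(u,i_{t_u},i_{t_u+1}):u\in U\}$$
is a bijection from a group onto the set of matchings. Fix a group, put $x(M)=x(\tau)$, and let $R$ be the convex hull of these vectors.

**Lemma 4.1.** *If $K\ge2$, then $R$ is a face of $P$ and the representation is admissible.*

**Proof.** Permit only the arcs from 1 to $V$, from $V$ to $W$, from $W$ to $V\cup\{i_{2n+1}\}$, and, if $N$ is even, the arc $(i_{N-1},1)$. The tours that use only these arcs are exactly those of the group. So $R$ is a face.

Write two of the discount factors as $e^{-b}$ and $e^{-c}$ with $0<b<c$, and put
$$g(t)=\frac{ce^{-bt}-be^{-ct}}{c-b}.$$
We have $g(0)=1$. The derivative is positive for $t<0$ and negative for $t>0$. Hence $g(t)<1$ for $t\ne0$.

Let $h=(u,v,w)$. By (2.1), there is a linear function $f_h$ of two coordinates $x^{(k)}_{v,w}$ that equals $g(t-t_u)$ if the tour uses the arc $(v,w)$ at epoch $t$. It equals 0 if the tour does not use this arc.

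The arcs of the two triples of a link $\{h,h'\}$ are different and have a common tail or a common head. So no tour uses both. Thus $f_h+f_{h'}\le1$ on $P$, and equality holds at $x(M)$ exactly when $h\in M$ or $h'\in M$. This proves (a). The function $f_h$ satisfies (b). ■

**Lemma 4.2.** *If $K=1$, then $R$ is a face of $P$ and the representation is admissible.*

**Proof.** The states $i_0,i_3,\dots,i_{3n}$ and $i_t$ for $t>3n$ are fixed in the group. Permit only the arcs from $\{i_0,i_3,\dots,i_{3n-3}\}$ to $V$, from $V$ to $W$, from $W$ to $\{i_3,\dots,i_{3n}\}$, and the arcs $(i_t,i_{t+1})$ for $3n\le t<N$.

A tour on this face visits $i_3,i_6,\dots,i_{3n-3}$ at the epochs $3,6,\dots,3n-3$, in some order. Since $\beta_1^t$ is strictly decreasing, the rearrangement inequality shows that
$$\sum_{u=1}^{n-1}(n-u)\sum_jx^{(1)}_{i_{3u},j}$$
is maximal on this face exactly when the order is the prescribed one. So $R$ is a face.

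Consider a link $h=(u,v,w)$, $h'=(u',v,w')$. Forbid all arcs into $v$ except those from $i_{3u-3}$ and $i_{3u'-3}$. Forbid all arcs out of $v$ except those to $w$ and $w'$. Forbid also $(w',i_{3u})$ and $(w,i_{3u'})$.

A tour of the group that avoids these arcs contains $h$ or $h'$. Conversely, a tour that contains $h$ uses $(i_{3u-3},v)$, $(v,w)$, and $(w,i_{3u})$, so it uses no forbidden arc. The same holds for $h'$. This proves (a), and a multiple of $x^{(1)}_{v,w}$ satisfies (b). A link with its common point in $W$ is treated in the same way, with incoming and outgoing arcs interchanged. ■

**5. Lower Bounds.** We use the theorem of Kaibel and Weltge (2015), which sharpens a result of Fiorini et al. (2015): every LP description of $\mathrm{COR}_s$ has size at least $(3/2)^s$. As above, $\nu=2$ for $K\ge2$ and $\nu=3$ for $K=1$.

**Theorem 5.1.** *For each $\epsilon\in\,]0;1/3[$ there is $N_0$, independent of the number and values of the discount factors, such that for all $N\ge N_0$:*

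*(i) a polytope $Q\subseteq P$ with an LP description of size at most $2^{N^{\epsilon/3}}$ contains at most a fraction $N^{-(1/\nu-\epsilon)N}$ of the vectors $x(\tau)$;*

*(ii) an exact formulation for $P$ of size at most $2^{N^{\epsilon/3}}$ has at least $(1/\nu-\epsilon)N\log_2N$ disjunctions.*

**Proof.** Suppose that $Q$ contains a larger fraction of the tours. Then it does so within some group. For large $N$, the number of matchings of this group with $x(M)\in Q$ is at least
$$(n!)^2N^{-(1/\nu-\epsilon)N}=n^{(1+\nu\epsilon-o(1))n}\ge n^{(1+1.9\epsilon)n}.$$

By Lemmas 4.1 and 4.2, Theorem 3.3 applies to $Q\cap R$ with $\gamma=1.9\epsilon$. The resulting face $F$ of $R$ is also a face of $P$. Since $Q\subseteq P$, the set $Q\cap F$ is the intersection of $Q$ with an affine subspace. Hence $\mathrm{COR}_s$, with $s\ge n^{0.38\epsilon}$, has an LP description of size at most $2^{N^{\epsilon/3}}$. For large $N$ this is less than $(3/2)^s$, a contradiction. This proves (i).

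For (ii), choose in each constraint (2.2) the factor that vanishes. This covers the feasible vectors $x$ by $2^q$ polytopes to which (i) applies. Each $x(\tau)$ is a vertex of their convex hull $P$, so it belongs to one of them. Therefore $2^qN^{-(1/\nu-\epsilon)N}\ge1$. ■

Theorems 2.1 and 5.1 give the following result.

**Corollary 5.2.** *Let $N^3\le L(N)\le2^{N^{o(1)}}$, and let $q(N)$ be the least number of disjunctions in an exact formulation for $P$ of size $L(N)$. If $K\ge2$, then*
$$q(N)=(1/2+o(1))N\log_2N.\tag{5.1}$$
*If $K=1$, then*
$$(1/3-o(1))N\log_2N\le q(N)\le(1/2+o(1))N\log_2N.$$
*The same statements hold if all disjunctions must be binary variables.*

Two classical polytopes are covered by the same argument. The time-dependent TSP polytope is the convex hull of the 0-1 vectors $(z_{i,j,t})$ of tours. The axial three-index assignment polytope is the convex hull of the incidence vectors of matchings.

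**Corollary 5.3.** *For the sizes in Corollary 5.2, formula (5.1) holds for the time-dependent TSP polytope. For the axial three-index assignment polytope and sizes between $n^3$ and $2^{n^{o(1)}}$, the least number of disjunctions in an exact formulation is $(1+o(1))n\log_2n$.*

**Proof.** For $K=N$, the map (2.3) is invertible because a Vandermonde matrix with distinct nodes is invertible. This proves the first statement.

Incidence vectors $z$ of matchings form an admissible representation: use the face $z_h+z_{h'}=1$ and the function $z_h$. Fix $\epsilon\in\,]0;1[$. If $q\le(1-\epsilon)n\log_2n$ and $n$ is large, then one of the $2^q$ polytopes contains at least $n^{(1+\epsilon/2)n}$ matchings. By Theorem 3.3, the size is at least $(3/2)^{n^{\epsilon/10}}$.

For the upper bound, take $z\ge0$ with total weight 1 at every point. As in Theorem 2.1, $n\lceil\log_2n\rceil$ binary variables fix the partner in $V$ of each $u\in U$. What remains is an ordinary assignment polytope, which is integral. ■

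Theorem 3.3 requires only that $Q$ be convex. Lee, Raghavendra and Steurer (2015) proved that a semidefinite description of $\mathrm{COR}_s$ needs matrices of order $2^{\Omega(s^{2/13})}$. Therefore Theorem 5.1 remains true when the linear inequalities are replaced by a linear matrix inequality of order at most $2^{N^{\epsilon/20}}$.

Feinberg (2000) also used bilinear equations that are not of the form (2.2). No similar lower bound holds for such equations, by a device of Pardalos and Vavasis (1991) and Matsui (1996). In Theorem 2.1, relax the binary variables to $b_1,\dots,b_q\in[0;1]$. Add variables $c_{j,l}\ge\max\{0,b_j+b_l-1\}$ for $j<l$ and the single equation

$$\Big(\sum_l5^lb_l\Big)^2=\sum_l25^lb_l+2\sum_{j<l}5^{j+l}c_{j,l}.\tag{5.2}$$

We have $c_{j,l}-b_jb_l\ge-\min\{b_l,1-b_l\}\ge-2b_l(1-b_l)$. So the right side of (5.2) exceeds the left side by at least $\sum_l5^{l+1}b_l(1-b_l)$, and (5.2) forces $b$ to be binary. Every binary $b$ satisfies (5.2) with $c_{j,l}=b_jb_l$. Thus, at polynomial size, one general bilinear equation is sufficient, while the number of multiplicative or absolute value constraints must be of order $N\log N$.

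For one discount factor, we do not know the correct constant between $1/3$ and $1/2$.
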